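# Exact Conditioning of the Newton Augmented Lagrangian Method for Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schur complement matrices of the Newton augmented Lagrangian (NAL) method of Zhang, Diao, Liu and Dai have condition number $\mathcal O(1/\mu)$, against $\mathcal O(1/\mu^2)$ for interior-point methods (IPMs). These are worst-case bounds. We ask how the two matrices compare on one and the same problem, and we answer without assuming strict complementarity or nondegeneracy. Whenever the KKT residual is $\mathcal O(\mu)$, the NAL matrix is spectrally equivalent to the IPM matrix with its large eigenvalues clipped. For a fixed penalty, either both condition numbers are bounded, or the NAL method gains exactly a factor $\mu$. The possible IPM orders are $1$ and $\mu^{-1-\gamma}$ with $\gamma\in[0,1]$ rational, and the corresponding NAL orders are $1$ and $\mu^{-\gamma}$. The residual condition cannot be dropped: under the original barrier update, the NAL condition number can grow almost like $1/\mu$ while the IPM condition number stays bounded. A simple guard restores the comparison for every linear system solved. The proofs rest on a structure theorem: every central path is equivalent, in the order of the cone, to a monomial curve in a fixed Jordan frame.

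**Keywords:** symmetric cone, augmented Lagrangian method, central path, Schur complement, condition number.

## 1. Introduction

Let $\mathbb K$ be the cone of squares of a Euclidean Jordan algebra $\mathbb J$ with rank $\nu$, identity $e$ and inner product $\langle u,v\rangle=\operatorname{tr}(u\circ v)$. Symmetric cone programming (SCP) concerns the pair

$$
(\mathrm P)\ \ \min\{\langle c,x\rangle \mid \mathcal Ax=b,\ x\in\mathbb K\},\qquad
(\mathrm D)\ \ \max\{\langle b,\lambda\rangle \mid \mathcal A^*\lambda+s=c,\ s\in\mathbb K\}. \tag{1.1}
$$

It includes linear, second-order cone and semidefinite programming (SDP). Our standing assumptions are that $\mathcal A:\mathbb J\to\mathbb R^m$ is onto, that both problems are strictly feasible, and that $b\ne0$. (If $b=0$, then $x=0$ is optimal.)

Each step of an interior-point method (IPM) solves a linear system with a Schur complement matrix (SCM). We write $M(\mu)$ for this matrix at the central point with barrier parameter $\mu$. Its condition number is $\mathcal O(1/\mu^2)$; see [9] for the orthant. For strictly complementary and nondegenerate SDP problems, Alizadeh, Haeberly and Overton [1] and Toh [15] described its spectrum more precisely.

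The augmented Lagrangian method offers better conditioned systems. Zhao, Sun and Toh [19] made this precise for the semismooth Newton method, again under nondegeneracy assumptions. Zhang, Diao, Liu and Dai [18] smoothed the augmented Lagrangian with the logarithmic barrier and obtained the Newton augmented Lagrangian (NAL) method. They proved that its SCM, denoted here by $N$, has condition number $\mathcal O(1/\mu)$ when the penalty parameter $\rho$ is bounded below. A related path-following method was later shown to have polynomial iteration complexity [5].

Two upper bounds do not tell us which matrix is better on a given problem. This leads to our question:

> *On one and the same problem, how is the spectrum of the NAL matrix related to the spectrum of the IPM matrix?*

The difficulty is that the eigenvectors of the central path rotate as $\mu\downarrow0$, and a small rotation can change the order of an eigenvalue of the SCM. Sharp block estimates for the path are known under strict complementarity [10], and when the degenerate blocks are assumed to be $\mathcal O(\sqrt\mu)$ [4]. For general problems there are Hölder error bounds [14] and bounds on convergence rates [2, 13]. We know of no earlier result that determines the spectrum of either SCM in this generality.

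Our contributions are as follows.

- **The central path.** For every problem (1.1) there are a fixed Jordan frame $\{v_i\}$ and rational numbers $a_i$ such that the central slack $s(\mu)$ lies between two constant multiples of $\sum_i\mu^{a_i}v_i$ (Theorem 3.1). This gives the order of every eigenvalue of $M(\mu)$ and all possible orders of its condition number (Theorems 3.3 and 3.4).
- **The comparison.** If the KKT residual is $\mathcal O(\mu)$, then $N$ is spectrally equivalent to $\rho M(\mu)(I+\rho M(\mu))^{-1}$. Uniformly in $\rho>0$,
$$
\operatorname{Cond}(N)\asymp\frac{\rho+\mu\operatorname{Cond}(M(\mu))}{\rho+\mu}. \tag{1.2}
$$
For larger residuals we prove two-sided bounds that refine the estimate of [18] (Theorem 4.2 and Corollary 4.4).
- **The algorithm.** With the barrier update of [18], the NAL matrices can be far worse conditioned than the IPM matrices (Theorem 5.2). With a guarded update, (1.2) holds for every linear system that the method solves (Theorem 5.3).

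The results are asymptotic, and their constants depend on the problem data.

Section 2 collects preliminaries. Section 3 treats the central path and the IPM matrix, and Section 4 treats the NAL matrix. Section 5 studies the iterates of the method. Section 6 concludes, and the appendix contains the counterexample.

**Notation.** The symbol $\preceq$ denotes the order of $\mathbb K$ for elements of $\mathbb J$, and the Löwner order for self-adjoint operators. We write $U\lesssim V$ if $U\preceq CV$ for a constant $C$, and $U\asymp V$ if also $V\lesssim U$. The same symbols are used for numbers. Unless stated otherwise, constants depend only on the data of (1.1) and on the constants in the hypotheses. In particular, they do not depend on $\mu$ or $\rho$. A superscript $(k)$ indicates the outer iteration.

## 2. Preliminaries

This section recalls the facts we need about Jordan algebras, the central path and the function minimized by the NAL method.

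### 2.1. Euclidean Jordan algebra

We use the following standard results [7, 8]. Let $\mathcal L(u)v=u\circ v$ and $\mathcal P(u)=2\mathcal L(u)^2-\mathcal L(u^2)$. The operator $\mathcal P(u)$ is self-adjoint and maps $\mathbb K$ into itself. For $v\in\operatorname{int}\mathbb K$, the map $\mathcal P(v^{-1/2})$ is an automorphism of $\mathbb K$ that sends $v$ to $e$. Inversion reverses the order on $\operatorname{int}\mathbb K$.

A Jordan frame $v_1,\dots,v_\nu$ determines orthogonal Peirce projections $\mathcal P_{ij}$, $i\le j$, which sum to the identity. For $u=\sum_i u_iv_i$,
$$
\mathcal L(u)=\sum_{i\le j}\tfrac12(u_i+u_j)\mathcal P_{ij},\qquad \mathcal P(u)=\sum_{i\le j}u_iu_j\mathcal P_{ij}.
$$
Every face of $\mathbb K$ has the form
$$
\mathbb K_p=\mathcal P(p)\mathbb K=\{u\in\mathbb K\mid\langle u,e-p\rangle=0\}
$$
for a unique idempotent $p$. If $\mathbb K_p\subseteq\mathbb K_{p'}$, then $p'-p$ is an idempotent orthogonal to $p$.

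**Lemma 2.1.** *Let $u\in\mathbb K$ and $v\in\operatorname{int}\mathbb K$.*

*(i) We have $u\preceq\langle u,v^{-1}\rangle v$ and $\|\mathcal P(v^{-1/2})u\|\le\langle u,v^{-1}\rangle$.*

*(ii) If $u\preceq v$, then $\mathcal P(u)\preceq\mathcal P(v)$.*

*Proof.* The element $\mathcal P(v^{-1/2})u$ has nonnegative eigenvalues with sum $\langle u,v^{-1}\rangle$. This gives (i). The expression $\langle h,\mathcal P(u)h\rangle=2\|u\circ h\|^2-\langle u^2,h^2\rangle$ is symmetric in $u$ and $h$. Hence
$$
\langle h,(\mathcal P(v)-\mathcal P(u))h\rangle=\langle v-u,\mathcal P(h)(v+u)\rangle\ge0,
$$
which is (ii). ∎

### 2.2. The central path

For $t\in(0,1]$, let $(x(t),\lambda(t),s(t))$ be the unique strictly feasible point with $x(t)=t\,s(t)^{-1}$. Since $x(t)-x(t')$ is orthogonal to $s(t)-s(t')$,
$$
\langle x(t),s(t')\rangle+\langle x(t'),s(t)\rangle=\nu(t+t'). \tag{2.1}
$$
The choice $t'=1$ shows that the path is bounded. The choice $t'=t/2$ and Lemma 2.1(i) give
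$$
s(t/2)\preceq2\nu\,s(t). \tag{2.2}
$$

The path is continuous and semialgebraic. We use two facts about semialgebraic functions as $t\downarrow0$ [6]. A bounded one has a limit, and a positive one equals $(C+o(1))t^a$ for some $C>0$ and $a\in\mathbb Q$.

The SCM of an IPM on the central path is
$$
M(t):=t\,\mathcal A\mathcal P(s(t))^{-1}\mathcal A^*=t^{-1}\mathcal A\mathcal P(x(t))\mathcal A^*.
$$

**Remark 2.2.** Exact centrality is not essential. Let $(x,s)$ be strictly feasible and lie in a wide neighborhood, so that $\langle x,s\rangle=\nu t$ and $x\gtrsim t s^{-1}$. The argument for (2.1) gives $x\preceq2\nu x(t)$ and $s\preceq2\nu s(t)$. Hence $x\asymp x(t)$ and $s\asymp s(t)$. By Lemma 2.1(ii), the SCMs for the primal, dual and Nesterov–Todd scalings are all $\asymp M(t)$.

### 2.3. The augmented Lagrangian function

Let $\phi=-\ln\det$. For $x\in\mathbb J$ and $\mu,\rho>0$, the function introduced in [18] is
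$$
\eta(x,\lambda;\mu,\rho)=\min_{s}\Big\{-\rho\langle b,\lambda\rangle+\rho\mu\phi(s)+\rho\langle x,\mathcal A^*\lambda+s-c\rangle+\tfrac12\|\mathcal A^*\lambda+s-c\|^2\Big\}. \tag{2.3}
$$
The minimizer $s$ and the updated multiplier $y$ are characterized by
$$
y,s\in\operatorname{int}\mathbb K,\qquad s=\mu y^{-1},\qquad \rho(y-x)=\mathcal A^*\lambda+s-c. \tag{2.4}
$$
We call $(y,s)$ the pair *generated* by $(x,\lambda,\mu)$. In the notation of [18], $y=z/\rho$. Put $f(w):=w/(1+w)$. By [18, Section 3],
$$
\nabla_\lambda\eta=\rho(\mathcal Ay-b),\qquad N:=\nabla^2_\lambda\eta=\mathcal A\,f\big(\rho\mu\mathcal P(s)^{-1}\big)\mathcal A^*. \tag{2.5}
$$
The KKT residual of the point is
$$
r:=\max\{\|\mathcal Ay-b\|,\ \|\mathcal A^*\lambda+s-c\|,\ \mu\}.
$$
Up to normalization, this is the stopping measure in the experiments of [18].

The map $W\mapsto f(W)=I-(I+W)^{-1}$ is monotone on positive definite operators, and $f(CW)\preceq Cf(W)$ for $C\ge1$. Therefore
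$$
W\lesssim W'\quad\Longrightarrow\quad f(W)\lesssim f(W'). \tag{2.6}
$$

## 3. A fixed Jordan frame for the central path

In this section we show that the rotation of the central path is negligible in the order of $\mathbb K$. The proof sorts directions by decay rate, as in the theory of Lyapunov exponents. Inequality (2.2) then forces the rescaled limit to be nonsingular.

**Theorem 3.1.** *There are a Jordan frame $v_1,\dots,v_\nu$ and rational numbers $a_1,\dots,a_\nu\in[0,1]$ such that, for $t\in(0,1]$,*
$$
s(t)\asymp g(t):=\sum_{i=1}^\nu t^{a_i}v_i,\qquad x(t)\asymp\sum_{i=1}^\nu t^{1-a_i}v_i .
$$

*Proof.* For $u\in\mathbb K\setminus\{0\}$, let $a(u)\in\mathbb Q$ be the exponent of the positive semialgebraic function $\langle u,s(t)\rangle$. For real $a$, put
$$
F_a:=\{u\in\mathbb K\mid\langle u,s(t)\rangle=\mathcal O(t^a)\}.
$$
This is a convex cone. If it contains a sum of two elements of $\mathbb K$, then it contains both, so it is a face.

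These faces are nested, and distinct values of $a(\cdot)$ give distinct faces. Hence $a(\cdot)$ takes finitely many values $\alpha_1<\dots<\alpha_n$. Write $F_{\alpha_j}=\mathbb K_{p_j}$, so that $p_1=e$, and set $p_{n+1}=0$. Split each $p_j-p_{j+1}$ into orthogonal primitive idempotents $v_i$, and give each of them the exponent $a_i=\alpha_j$. This yields a Jordan frame for which
$$
a(u)=\min\{a_i\mid\langle u,v_i\rangle>0\}\qquad(u\in\mathbb K\setminus\{0\}). \tag{3.1}
$$

Define
$$
\mathcal G(t):=\mathcal P(g(t)^{1/2})=\sum_{i\le j}t^{(a_i+a_j)/2}\mathcal P_{ij},\qquad \tilde s(t):=\mathcal G(t)^{-1}s(t).
$$
The operators $\mathcal G(t)$ are self-adjoint automorphisms of $\mathbb K$, and $\mathcal G(tt')=\mathcal G(t)\mathcal G(t')$. The curve $\tilde s$ is semialgebraic and lies in $\operatorname{int}\mathbb K$. Its trace $\sum_it^{-a_i}\langle v_i,s(t)\rangle$ is bounded. Hence it has a limit $\bar s\in\mathbb K$. Applying $\mathcal G(t)^{-1}$ to (2.2) and letting $t\downarrow0$, we obtain
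$$
\mathcal G(1/2)\bar s\preceq2\nu\bar s. \tag{3.2}
$$

We claim that $\bar s\in\operatorname{int}\mathbb K$. Otherwise the closed cone $Z=\{u\in\mathbb K\mid\langle u,\bar s\rangle=0\}$ contains some $u\ne0$. By (3.2), $\mathcal G(1/2)$ maps $Z$ into itself. Let $a=a(u)$. Since $u\in F_a$, we have $\mathcal P_{ij}u=0$ unless $a_i,a_j\ge a$. Thus
$$
u':=\lim_{k\to\infty}2^{ka}\mathcal G(1/2)^ku=\sum_{i\le j:\ a_i=a_j=a}\mathcal P_{ij}u
$$
belongs to $Z$. By (3.1), $u'\ne0$ and $a(u')=a$. On the other hand, $\mathcal G(t)u'=t^au'$, so
$$
\langle u',s(t)\rangle=t^a\langle u',\tilde s(t)\rangle=o(t^a).
$$
This contradiction proves the claim.

By continuity, $\tilde s(t)\asymp e$ on $(0,1]$. Applying $\mathcal G(t)$ gives $s(t)\asymp g(t)$, and inversion gives the estimate for $x(t)$. Both curves are bounded, so $0\le a_i\le1$. ∎

Next we transfer these exponents to $\mathbb R^m$. The construction resembles the layering used by Vavasis and Ye [16] for linear programming. Let $\omega_1<\dots<\omega_\ell$ be the distinct values of $(a_i+a_j)/2$, and let $\Pi_k$ be the sum of the $\mathcal P_{ij}$ with value $\omega_k$. The subspaces
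$$
E_k:=\operatorname{range}\mathcal A(\Pi_k+\dots+\Pi_\ell)
$$
decrease from $E_1=\mathbb R^m$ to $E_{\ell+1}=\{0\}$. Let $R_k$ be the orthogonal projection onto $E_k\cap E_{k+1}^\perp$, and define the fixed symmetric matrix
$$
\Theta:=\sum_{k=1}^{\ell}\omega_kR_k .
$$
Denote its eigenvalues by $\theta_1\le\dots\le\theta_m$, and put $\theta:=\theta_1$.

**Lemma 3.2.** *For all $t\in(0,1]$ and all nondecreasing $\psi:(0,\infty)\to[0,\infty)$,*
$$
\mathcal A\,\psi\big(\mathcal P(g(t))^{-1}\big)\mathcal A^*\asymp\psi(t^{-2\Theta}),
$$
*with constants independent of $t$ and $\psi$.*

*Proof.* For each $k$, the matrices $\mathcal A(\Pi_k+\dots+\Pi_\ell)\mathcal A^*$ and $R_k+\dots+R_\ell$ are positive semidefinite with the same range $E_k$. They are therefore equivalent, with one constant for all $k$.

Put $d_0=0$ and $d_k=\psi(t^{-2\omega_k})$. Multiply the $k$-th equivalence by $d_k-d_{k-1}\ge0$ and sum over $k$. This gives $\sum_kd_k\mathcal A\Pi_k\mathcal A^*\asymp\sum_kd_kR_k$. Since $\mathcal P(g(t))^{-1}=\sum_kt^{-2\omega_k}\Pi_k$, the lemma follows. ∎

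The numbers $\theta_i$ have a geometric meaning. Let $\mathrm{val}$ be the optimal value, and put
$$
\mathcal D(t):=\{\lambda\mid c-\mathcal A^*\lambda\in\mathbb K,\ \langle b,\lambda\rangle\ge\mathrm{val}-t\}.
$$
The link is the classical rounding of such sets by Dikin ellipsoids [11, 17], whose short proof we include.

**Theorem 3.3.** *For $t\in(0,1]$, we have $M(t)\asymp t^{I-2\Theta}$. Thus the $i$-th smallest eigenvalue of $M(t)$ has order $t^{1-2\theta_i}$. Moreover, $\theta_m=1$, and*
$$
\operatorname{diam}\mathcal D(t)\asymp t^\theta,\qquad\operatorname{Cond}(M(t))\asymp t^{2\theta-2}.
$$

*Proof.* Theorem 3.1 and Lemma 2.1(ii) give $\mathcal P(s(t))^{-1}\asymp\mathcal P(g(t))^{-1}$. The first assertion follows from Lemma 3.2 with $\psi(w)=tw$. Consequently the ellipsoid
$$
\mathcal E_t:=\{h\mid\langle h,M(t)h\rangle\le t\}=\{h\mid\|\mathcal P(s(t)^{-1/2})\mathcal A^*h\|\le1\}
$$
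has semi-axes of orders $t^{\theta_i}$.

For $h\in\mathcal E_t$, we have $|\langle b,h\rangle|=|\langle x(t),\mathcal A^*h\rangle|\le\sqrt\nu\,t$. Since $b\ne0$, the shortest semi-axis is $\mathcal O(t)$. Hence $\theta_m=1$, which gives the condition number.

For the same $h$, the points $\lambda(t)\pm h$ are feasible and lie in $\mathcal D(2\nu t)$. Contracting them toward an optimal point by the factor $1/(2\nu)$ shows that $h/\nu\in\mathcal D(t)-\mathcal D(t)$.

Conversely, the slack $s'$ of any point of $\mathcal D(t)$ satisfies
$$
\langle x(t),s'\rangle\le(\nu+1)t. \tag{3.3}
$$
By Lemma 2.1(i), $\|\mathcal P(s(t)^{-1/2})s'\|\le\nu+1$. Altogether,
$$
\nu^{-1}\mathcal E_t\subseteq\mathcal D(t)-\mathcal D(t)\subseteq2(\nu+1)\mathcal E_t,
$$
which gives the diameter. ∎

The compact sets $\mathcal D(t)$ decrease to the dual optimal set. Hence $\theta=0$ exactly when the dual solution is not unique. If it is unique, then $1/\theta$ is the exact order of growth of the dual objective gap. Not every order is possible.

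**Theorem 3.4.** *The set of values of $\theta$ over all problems (1.1) is $(\mathbb Q\cap[0,\tfrac12])\cup\{1\}$.*

*Proof.* We know that $\theta\in\mathbb Q\cap[0,1]$. Suppose that $0<\theta<1$. We show that $\theta\le\frac12$ by constructing a feasible parabola, as in second-order optimality theory [3].

Let $(\lambda^*,s^*)$ be the unique dual solution. Choose $\lambda_t\in\mathcal D(t)$ with $\|\lambda_t-\lambda^*\|\gtrsim t^\theta$, and let $h$ be an accumulation point of $(\lambda_t-\lambda^*)/\|\lambda_t-\lambda^*\|$ as $t\downarrow0$. Since $\theta<1$, we have $\langle b,h\rangle=0$. The vector $v=-\mathcal A^*h$ is a limit of positive multiples of elements of $\mathbb K-s^*$.

Let $p$ be the spectral idempotent of $s^*$ for the eigenvalue zero. Then $\mathcal P(p)$ is the orthogonal projection onto $\ker\mathcal L(s^*)$, and $\mathcal P(p)s^*=0$. It follows that $v_0:=\mathcal P(p)v\in\mathbb K$ and that $v-v_0=2s^*\circ u$ for some $u\in\mathbb J$. For $\alpha>0$,
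$$
s^*+\alpha v+\alpha^2\mathcal P(u)s^*=\mathcal P(e+\alpha u)s^*+\alpha v_0\in\mathbb K .
$$
Choose $C>0$ with $\mathcal P(u)s^*\preceq Cs(1)$. Then the point
$$
\frac{\lambda^*+\alpha h+C\alpha^2\lambda(1)}{1+C\alpha^2}
$$
is feasible. Its objective gap is $\mathcal O(\alpha^2)$, and its distance from $\lambda^*$ is $\alpha+\mathcal O(\alpha^2)$. Thus $\operatorname{diam}\mathcal D(t)\gtrsim\sqrt t$, and $\theta\le\frac12$.

For the converse it suffices to give strictly feasible dual problems with bounded sets $\mathcal D(t)$, since this boundedness implies primal strict feasibility. Maximizing a coordinate over an interval gives $\theta=1$, and over a square it gives $\theta=0$. For integers $1\le k\le n/2$, minimize $\lambda_n$ over $(\lambda_k,\dots,\lambda_n)$ subject to
$$
\begin{pmatrix}1&\lambda_k\\ \lambda_k&\lambda_{2k}\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}\lambda_{j-1}&\lambda_j\\ \lambda_j&\lambda_{j+1}\end{pmatrix}\succeq0\quad(k<j<n).
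$$
The point $\lambda_j=2^{j^2}$ is strictly feasible, and the optimal value is zero.

On $\mathcal D(t)$, the numbers $m_j=|\lambda_j|t^{-j/n}$ satisfy
$$
m_n\le1,\qquad m_k^2\le m_{2k},\qquad m_j^2\le m_{j-1}m_{j+1}\quad(k<j<n).
$$
If their maximum exceeded $1$, the smallest maximizing index would violate one of these inequalities. Hence $|\lambda_j|\le t^{j/n}$. Both $0$ and $(t^{j/n})_j$ lie in $\mathcal D(t)$, so $\theta=k/n$. ∎

## 4. Spectral analysis of the NAL matrix

We now compare $N$ with $M$ at an arbitrary point $(x,\lambda,\mu)$ with small residual. The point need not minimize $\eta$. The first step locates its slack relative to the central path.

**Lemma 4.1.** *There is $r_0\in(0,1]$ such that every generated pair with $r\le r_0$ satisfies*
$$
\frac\mu r\,g(r)\lesssim s\lesssim g(r).
$$
*If also $r\lesssim\mu$, then $s\asymp s(\mu)$ and $y\asymp x(\mu)$.*

*Proof.* Put $d=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}(\mathcal Ay-b)$ and $d'=\mathcal A^*\lambda+s-c$. Both are $\mathcal O(r)$. The vector $y-d-x(t)$ lies in $\ker\mathcal A$, and $s-d'-s(t)$ lies in the range of $\mathcal A^*$. Expanding their zero inner product gives, for $r,t\le1$,
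$$
\langle y,s(t)\rangle+\langle x(t),s\rangle\le\nu(\mu+t)+Cr(1+\|y\|+\|s\|).
$$
For $t=1$ the left side is at least a positive multiple of $\|y\|+\|s\|$. Hence $y$ and $s$ are bounded when $r\le r_0$ and $r_0$ is small.

Now take $t=r$ and divide by $r$. This gives $\langle y,x(r)^{-1}\rangle+\langle s,s(r)^{-1}\rangle\lesssim1$. By Lemma 2.1(i), $s\lesssim s(r)$ and $y\lesssim x(r)$. Inverting the second inequality yields $s\gtrsim(\mu/r)s(r)$. Theorem 3.1 completes the proof, since $g(r)\asymp g(\mu)$ when $r\asymp\mu$. ∎

We can now prove the main result.

**Theorem 4.2.** *The following estimates hold uniformly in $\rho>0$.*

*(i) If $r\le r_0$, then*
$$
f\Big(\frac{\rho\mu}{r}M(r)\Big)\lesssim N\lesssim f\Big(\frac{\rho r}{\mu}M(r)\Big).
$$

*(ii) If $\mu\le1$ and $s\asymp s(\mu)$, in particular if $r\le r_0$ and $r\lesssim\mu$, then*
$$
N\asymp f(\rho M(\mu))\asymp f(\rho\mu^{I-2\Theta}).
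$$
*The $i$-th smallest eigenvalue of $N$ then has order $\min\{1,\rho\mu^{1-2\theta_i}\}$.*

*Proof.* Lemmas 4.1 and 2.1(ii) give
$$
\mathcal P(g(r))^{-1}\lesssim\mathcal P(s)^{-1}\lesssim(r/\mu)^2\,\mathcal P(g(r))^{-1}.
$$
Insert these bounds into (2.5) using (2.6). Then apply Lemma 3.2 with $\psi(w)=f(\rho\mu w)$ and with $\psi(w)=f(\rho r^2w/\mu)$. We obtain
$$
f(\rho\mu\,r^{-2\Theta})\lesssim N\lesssim f\Big(\frac{\rho r^2}{\mu}\,r^{-2\Theta}\Big). \tag{4.1}
$$
Since $r^{-2\Theta}\asymp M(r)/r$ by Theorem 3.3, (2.6) gives (i). For (ii), apply the same argument to $\mathcal P(s)^{-1}\asymp\mathcal P(g(\mu))^{-1}$. ∎

**Remark 4.3.** Part (ii) says that $\mathcal Af(W)\mathcal A^*\asymp f(\mathcal AW\mathcal A^*)$ for $W=\rho\mu\mathcal P(s)^{-1}$. This fails for general semialgebraic curves $s$. Take $\mathbb J=\mathbb S^2$, $\mathcal AX=X_{11}$ and $\rho=1$. Let $s$ have eigenvalues $\mu$ and $1$, and let the unit eigenvector for $\mu$ have first entry $\mu^{1/4}$. Then $\mathcal AW\mathcal A^*\asymp1$, whereas $\mathcal Af(W)\mathcal A^*\asymp\sqrt\mu$. Theorem 3.1 excludes such a rotation on a central path.

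**Corollary 4.4.** *If $r\le r_0$, then*
$$
\operatorname{Cond}(N)\lesssim1+\frac{r^{2\theta}}{\rho\mu}. \tag{4.2}
$$
*Under the hypothesis of Theorem 4.2(ii), relation (1.2) holds.*

*Proof.* Inequality (4.2) follows from (4.1) and $N\preceq\mathcal A\mathcal A^*$. In case (ii), since $\theta_m=1$,
$$
\operatorname{Cond}(N)\asymp\frac{f(\rho/\mu)}{f(\rho\mu^{1-2\theta})}=\frac{\rho+\mu^{2\theta-1}}{\rho+\mu}.
$$
This is (1.2) by Theorem 3.3. ∎

For fixed $\rho$ and $r\lesssim\mu$, Theorem 3.4 leaves exactly the following cases.

| Dual solution | $\theta$ | $\operatorname{Cond}(M(\mu))$ | $\operatorname{Cond}(N)$ |
|---|---|---|---|
| unique, linear growth | $1$ | $1$ | $1$ |
| unique, quadratic but not linear growth | $1/2$ | $\mu^{-1}$ | $1$ |
| unique, no quadratic growth | any rational in $(0,1/2)$ | $\mu^{2\theta-2}$ | $\mu^{2\theta-1}$ |
| not unique | $0$ | $\mu^{-2}$ | $\mu^{-1}$ |

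In this regime, the bound $\mathcal O(1/\mu)$ of [18] is attained precisely when the dual solution is not unique.

**Remark 4.5.** Bounded conditioning does not require nondegeneracy. Consider the dual problem of minimizing $\lambda_2$ subject to $\left(\begin{smallmatrix}1&\lambda_1\\ \lambda_1&\lambda_2\end{smallmatrix}\right)\succeq0$ and $\lambda_1\pm\lambda_3\ge0$. It has $\theta=\frac12$. Its unique primal solution and its dual slack both vanish on the two scalar blocks, so strict complementarity fails. The third constraint of (P) involves only these blocks, so primal nondegeneracy fails too.

**Remark 4.6.** In an orthonormal eigenbasis of $\Theta$, both $M(\mu)$ and the matrices $N$ of Theorem 4.2(ii) are equivalent to diagonal matrices, and hence to their own diagonals. Thus every problem admits one fixed orthogonal change of the constraints after which diagonal scaling gives bounded condition numbers for all $\mu\le1$ and $\rho>0$. We assert only the existence of this basis.

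The small eigenvalues that remain cannot be removed by a different smoothing. Fix $\rho$ and take $x=x(\mu)$. Let $\eta_0(\lambda)$ be the classical augmented Lagrangian, obtained from (2.3) by replacing the barrier term with the constraint $s\in\mathbb K$. Call a $C^2$ function $\tilde\eta$ a *smoothing of accuracy $\alpha$* if
$$
\eta_0(\lambda')\ge\eta_0(\lambda)+\langle\nabla\tilde\eta(\lambda),\lambda'-\lambda\rangle-\alpha\qquad\text{for all }\lambda,\lambda'. \tag{4.3}
$$

**Proposition 4.7.** *Let $\theta\le\frac12$ and $\mu\le1$, and allow constants to depend on $\rho$. Every smoothing of accuracy $\mathcal O(\mu)$ satisfies*
$$
\min_{\lambda\in\mathcal D(\mu)}\lambda_{\min}(\nabla^2\tilde\eta(\lambda))\lesssim\mu^{1-2\theta}.
$$
*The function $\eta$ has accuracy $\nu\rho\mu$ and attains this order.*

*Proof.* On $\mathcal D(\mu)$ we have $-\rho\langle c,x\rangle\le\eta_0(\lambda)\le-\rho\langle b,\lambda\rangle$, so $\eta_0$ varies there by $\mathcal O(\mu)$. Take a segment in $\mathcal D(\mu)$, parametrized by arc length over $[-2w,2w]$, with $w\asymp\mu^\theta$. Let $\psi$ be the restriction of $\tilde\eta$ to it. By (4.3), $\psi'(w)\le C\mu/w$ and $\psi'(-w)\ge-C\mu/w$. Hence $\psi''\le C\mu/w^2$ somewhere on the segment.

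Without the barrier term, the objective in (2.3) is convex in $(\lambda,s)$. Its gradient at the generated point is $(\nabla_\lambda\eta,\rho y)$, and its value there is at least $\eta_0(\lambda)$. Since $\langle y,s'-s\rangle\ge-\nu\mu$ for all $s'\in\mathbb K$, the function $\eta$ satisfies (4.3) with $\alpha=\nu\rho\mu$.

Finally, let $\lambda\in\mathcal D(\mu)$ have slack $s'$. By (2.4), $\langle y-x,s-s'\rangle\ge0$. With (3.3), this gives $\langle x,s\rangle\le(2\nu+1)\mu$, and so $s\lesssim g(\mu)$. As in (4.1), $N\gtrsim f(\rho\mu^{I-2\Theta})\gtrsim\mu^{1-2\theta}I$. ∎

## 5. A guarded Newton augmented Lagrangian method

This section asks whether the iterates of the method obey (1.2). We fix $\rho$, as the method of [18] does after finitely many iterations. Constants may now also depend on the algorithmic parameters and the starting point.

For $\rho\mu<1$, the function $\eta/(\rho\mu)$ is standard self-concordant in $\lambda$ [18, Section 3]. Let $\delta$ be its Newton decrement, and let
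$$
\Gamma:=\frac{\eta-\min_\lambda\eta}{\rho\mu}.
$$
The inner Newton method of [18] takes the step length $1/(1+\delta)$ if $\delta\ge2-\sqrt3$, and a full step otherwise. We use the following standard facts [11, Chapter 5]:

- No step increases $\Gamma$, and a damped step reduces it by at least $\delta-\ln(1+\delta)$.
- A full step reduces the decrement to at most $(\delta/(1-\delta))^2$.
- If $\delta\le\frac14$, then $\Gamma\le\delta^2$.

The outer iteration of [18] accepts a point with $\delta\le\frac14$, possibly after a stricter test. It then sets $x^{(k+1)}=y$ and $\mu^{(k+1)}=\sigma\mu^{(k)}$, where $\sigma\in(0,1)$.

When the subproblem is solved exactly, $y$ is the proximal point
$$
T_\mu(x):=\operatorname{argmin}\Big\{\langle c,u\rangle+\mu\phi(u)+\frac\rho2\|u-x\|^2\ \Big|\ \mathcal Au=b\Big\}.
$$
We define $T_0$ by replacing the barrier with the constraint $u\in\mathbb K$. These maps are nonexpansive. Let
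$$
B(u,v):=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle=\sum_i(\zeta_i-1-\ln\zeta_i),
$$
where the $\zeta_i$ are the eigenvalues of $\mathcal P(v^{-1/2})u$. Thus $B(u,v)\lesssim1$ if and only if $u\asymp v$.

**Lemma 5.1.** *Let $(y,s)$ be generated by $(x,\lambda,\mu)$.*

*(i) We have $\Gamma=\frac{\rho}{2\mu}\|T_\mu(x)-y\|^2+B(T_\mu(x),y)$.*

*(ii) Let $(y',s')$ be generated by $(x',\lambda',\mu')$. If $\lambda=\lambda'$ or $\mathcal Ay=\mathcal Ay'$, then*
$$
\frac\rho2\|y-y'\|^2+\langle y,s'\rangle+\langle y',s\rangle\le\nu(\mu+\mu')+\frac\rho2\|x-x'\|^2 .
$$

*(iii) We have $\|T_\mu(x)-T_0(x)\|^2\le2\nu\mu/\rho$.*

*Proof.* Put
$$
\Lambda(u,\lambda)=\langle c,u\rangle+\mu\phi(u)+\frac\rho2\|u-x\|^2-\langle\lambda,\mathcal Au-b\rangle.
$$
By (2.4), $y$ minimizes $\Lambda(\cdot,\lambda)$. The functions $\eta/\rho$ and $-\min_u\Lambda$ both have gradient $\mathcal Ay-b$ in $\lambda$, so they differ by a constant. Since $T_\mu(x)$ is feasible, $\mu\Gamma=\Lambda(T_\mu(x),\lambda)-\Lambda(y,\lambda)$. Expanding about $y$ gives (i).

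For (ii), subtract the two linear relations in (2.4) and take the inner product with $y-y'$. The term containing $\mathcal A^*$ vanishes, and we get
$$
\rho\|y-y'\|^2+\langle y,s'\rangle+\langle y',s\rangle=\nu(\mu+\mu')+\rho\langle x-x',y-y'\rangle .
$$
Young's inequality gives (ii). The same computation applies to the KKT conditions of $T_0(x)$, with $\mu'=0$, and gives (iii). ∎

The unconditional reduction of $\mu$ lets it fall far below the residual. This can reverse the comparison with IPMs.

**Theorem 5.2.** *For all $\sigma,\gamma\in(0,1)$ there is a problem over $\mathbb S^2_+\times\mathbb R^2_+$ with $m=2$ and the following properties.*

*(i) It has a strictly complementary solution, and $\operatorname{Cond}(M(\mu))\asymp1$.*

*(ii) Run the method of [18] with $\rho=1$, a suitable $x^{(0)}$ and any sufficiently small $\mu^{(0)}$. At the accepted iterates,*
$$
\operatorname{Cond}(N)\asymp\frac{r^2}{\mu^{(k)}}\asymp(\mu^{(k)})^{-\gamma}.
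$$

*In particular, (4.2) is attained with $\theta=1$.*

*Proof.* See Appendix A. ∎

The remedy is to reduce $\mu$ only after the dual residual has caught up with it.

**Algorithm 1** (Guarded NAL method).

- **Step 1.** Choose $x^{(0)}$, $\lambda^{(0)}$, $\rho>0$, $\sigma\in(0,1)$ and $0<\mu^{(0)}<\min\{1,1/\rho\}$. Set $k=0$.
- **Step 2.** Starting from $\lambda^{(k)}$, apply the inner Newton method to $\eta(x^{(k)},\cdot\,;\mu^{(k)},\rho)$ until $\delta\le\sqrt{\mu^{(k)}}/(4(k+1)^2)$. Call the result $\lambda^{(k+1)}$, and set $x^{(k+1)}=y$.
- **Step 3.** If $\rho\|x^{(k+1)}-x^{(k)}\|\le\mu^{(k)}$, set $\mu^{(k+1)}=\sigma\mu^{(k)}$. Otherwise set $\mu^{(k+1)}=\mu^{(k)}$.
- **Step 4.** Increase $k$ by one and return to Step 2.

**Theorem 5.3.** *In Algorithm 1, $\mu^{(k)}\to0$, and every SCM formed in outer iteration $k$ satisfies $N\asymp f(\rho M(\mu^{(k)}))$ and (1.2). As $\epsilon\downarrow0$, a point with $r\le\epsilon$ is reached in $\mathcal O(1/\epsilon)$ outer iterations, each with $\mathcal O(\ln\ln(1/\epsilon))$ Newton steps.*

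*Proof.* By Lemma 5.1(i) and the tolerance in Step 2,
$$
\|x^{(k+1)}-T_{\mu^{(k)}}(x^{(k)})\|\lesssim\mu^{(k)}/(k+1)^2. \tag{5.1}
$$
A *stage* is a maximal run of iterations with the same $\mu$. An infinite stage would be a proximal point iteration with summable errors. It would converge [12, Theorem 1], and so it would pass the test in Step 3. Hence every stage is finite and $\mu^{(k)}\to0$. Finitely many iterations affect only the constants, so we consider a late stage with parameter $\mu$ and first iteration $j$.

*An exact comparison sequence.* Put $u^{(j)}=T_{\mu/\sigma}(x^{(j-1)})$ and $u^{(k+1)}=T_\mu(u^{(k)})$ for $k\ge j$. By (5.1) and nonexpansiveness,
$$
\|x^{(k)}-u^{(k)}\|\lesssim\mu/j \tag{5.2}
$$
for all $k$ in the stage and for the next index.

Iteration $j-1$ passed the test. Therefore the exact solution of its subproblem has residual $\mathcal O(\mu)$, and Lemma 4.1 gives $u^{(j)}\asymp x(\mu)$. On the feasible set, $\langle c,u\rangle+\mu\phi(u)$ differs from $\mu B(u,x(\mu))$ by a constant. The definition of $T_\mu$ thus gives
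$$
B(u^{(k+1)},x(\mu))+\frac{\rho}{2\mu}\|u^{(k+1)}-u^{(k)}\|^2\le B(u^{(k)},x(\mu)).
$$
Consequently,
$$
u^{(k)}\asymp x(\mu)\quad(k\ge j),\qquad\sum_{k\ge j}\|u^{(k+1)}-u^{(k)}\|^2\lesssim\mu. \tag{5.3}
$$
Together with (5.2) and the test at iteration $j-1$, this shows that $\|x^{(k)}-x^{(k-1)}\|\lesssim\sqrt\mu$ throughout the stage.

*The inner iterates.* Write $u\sim v$ if $u\asymp v$ and $\|u-v\|\lesssim\sqrt\mu$. Let $y^{(k,0)}$ be the multiplier generated by $(x^{(k)},\lambda^{(k)},\mu)$. Recall that $x^{(k)}$ is generated by $(x^{(k-1)},\lambda^{(k)},\mu^{(k-1)})$. Then
$$
y^{(k,0)}\sim x^{(k)}\sim T_{\mu^{(k-1)}}(x^{(k-1)})\sim T_\mu(x^{(k)})\sim u^{(k+1)}.
$$
The second relation follows from Lemma 5.1(i). The other three follow from Lemmas 5.1(ii) and 2.1(i).

By Lemma 5.1(i), $\Gamma\lesssim1$ at the start of the inner loop, and hence throughout it. Every inner iterate therefore has $y\asymp T_\mu(x^{(k)})\asymp x(\mu)$, that is, $s\asymp s(\mu)$. Theorem 4.2(ii) and Corollary 4.4 now apply.

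*The iteration count.* By nonexpansiveness, the terms of the sum in (5.3) are nonincreasing. With (5.2), this gives
$$
\|x^{(k+1)}-x^{(k)}\|\lesssim\sqrt{\frac{\mu}{k-j+1}}+\frac\mu j .
$$
For large $j$, the stage therefore ends after $\mathcal O(1/\mu)$ iterations. At its end $r=\mu$, by Step 3 and (5.1). Summing over the stages gives $\mathcal O(1/\epsilon)$ outer iterations.

Each inner loop has $\mathcal O(1)$ damped steps, because $\Gamma\lesssim1$. Its tolerance is $\gtrsim\epsilon^{5/2}$, which quadratic convergence reaches in $\mathcal O(\ln\ln(1/\epsilon))$ full steps. ∎

## 6. Conclusion

We have determined the order of every eigenvalue of the IPM and NAL Schur complement matrices near the central path of a strictly feasible SCP problem. One fixed matrix $\Theta$ governs both spectra, and the NAL spectrum is the IPM spectrum with its large eigenvalues clipped. For a fixed penalty, the NAL method gains exactly a factor $\mu$ on every problem where the IPM condition number is unbounded. This gain requires the barrier parameter to keep pace with the residual. It can be lost under the original update, and the guard in Algorithm 1 guarantees it.

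## Appendix A. Proof of Theorem 5.2

Put $q=\sigma^{(1-\gamma)/2}\in(\sqrt\sigma,1)$ and $\beta=3(1-q)/q$, so that $q=3/(3+\beta)$. Let $J$ be the $2\times2$ all-ones matrix, and let $E_{11},E_{22}$ be the diagonal matrix units. Consider
$$
\min\{\beta X_{22}\mid\langle J,X\rangle+w_1+w_2=1,\ \ w_1-w_2=0,\ \ X\succeq0,\ \ w\ge0\}.
$$
The dual slack is $(\beta E_{22}-\lambda_1J,\,-\lambda_1-\lambda_2,\,-\lambda_1+\lambda_2)$. Thus the dual problem maximizes $\lambda_1$ subject to $\lambda_1\le-|\lambda_2|$. Both problems are strictly feasible, and $\operatorname{diam}\mathcal D(t)=2t$, so $\theta=1$. The primal solution $(\frac12E_{11},\frac14,\frac14)$ is strictly complementary to $\lambda=0$. By Theorem 3.3, this proves (i).

*The unsmoothed proximal map.* Let $\xi_p=(1+p,-p)^\top$ and $X_p=\xi_p\xi_p^\top$, so that $\langle J,X_p\rangle=1$. For $X$ near $E_{11}$, consider the two equations
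$$
S\xi_p=0,\qquad\text{where }S:=\beta E_{22}+\tau J+X_p-X,
$$
in the unknowns $(p,\tau)$. They hold at $(p,\tau,X)=(0,0,E_{11})$, where their linearization is
$$
\tau+2p=X_{11}-1,\qquad\tau-(1+\beta)p=X_{12}.
$$
This system is nonsingular. By the implicit function theorem there are smooth local solutions $p(X)$ and $\tau(X)$. For small $\alpha$,
$$
p(X_\alpha)=q\alpha+\mathcal O(\alpha^2),\qquad\tau(X_\alpha)=2(1-q)\alpha+\mathcal O(\alpha^2). \tag{A.1}
$$

The matrix $S$ is singular and has trace close to $\beta$, so $S\succeq0$. Take $\lambda=(-\tau,(w_2-w_1)/2)$, and let both scalar slacks equal $\tau-(w_1+w_2)/2$. The KKT conditions of $T_0$ then show that
$$
T_0(X,w)=(X_{p(X)},0)\qquad\text{whenever }w_1+w_2\le2\tau(X). \tag{A.2}
$$

*The NAL iterates.* Write $x^{(k)}=(X^{(k)},w^{(k)})$. By Lemma 5.1(i) and (iii), there is a constant $C_1$, depending only on $\sigma$, such that
$$
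\|x^{(k+1)}-T_0(x^{(k)})\|\le C_1\sqrt{\mu^{(k+1)}}.
$$
Fix $q_1,q_2$ with $\sqrt\sigma<q_1<q<q_2<1$, and a small $\kappa>0$. Start from $x^{(0)}=(X_{p_0},0)$ with $p_0=\kappa$ and $\sqrt{\mu^{(0)}}\le\kappa^2$. Define $p_{k+1}=p(X^{(k)})$. We prove by induction that
$$
\|x^{(k)}-(X_{p_k},0)\|\le C_1\sqrt{\mu^{(k)}},\qquad0<p_k\le\kappa,\qquad\sqrt{\mu^{(k)}}\le\kappa p_k. \tag{A.3}
$$

If (A.3) holds at $k$, then (A.1) gives
$$
\frac{p_{k+1}}{p_k}=q+\mathcal O\Big(p_k+\frac{\sqrt{\mu^{(k)}}}{p_k}\Big),\qquad\tau(X^{(k)})=(2(1-q)+\mathcal O(\kappa))p_k, \tag{A.4}
$$
with constants independent of $\kappa$. Also $w^{(k)}=\mathcal O(\kappa p_k)$. For small $\kappa$, (A.2) therefore applies, and $q_1\le p_{k+1}/p_k\le q_2$. This proves (A.3) at $k+1$.

It also shows that $p_k$ and $\sqrt{\mu^{(k)}}/p_k$ decay geometrically. The errors in the first relation of (A.4) are thus summable, and $p_k\asymp q^k$.

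*The condition number.* Let $(y,s)$ be generated by the exact minimizer of the $k$-th subproblem. By Lemma 5.1(i), $x^{(k+1)}\asymp y$. By Lemma 2.1(ii), (2.5) and (2.6), the SCM at the accepted iterate is equivalent to the SCM at this minimizer, so we estimate the latter.

Both $y$ and $x^{(k+1)}$ equal $(X_{p_{k+1}},0)+\mathcal O(\sqrt{\mu^{(k)}})$, and $\sqrt{\mu^{(k)}}=o(q^k)$. Hence both points have residual $r\asymp q^k$. By (4.2), $\operatorname{Cond}(N)\lesssim q^{2k}/\mu^{(k)}$.

Since $y$ is feasible, its two scalar entries agree. The two scalar entries of $s$ therefore have a common value $\varsigma$. The vector $d=(-2E_{11},1,1)$ satisfies $\mathcal Ad=0$ and $\langle c,d\rangle=0$. By (2.4), for large $k$,
$$
2\varsigma\ge\langle s,d\rangle=\langle y-x^{(k)},d\rangle=2(1+p_k)^2-2(1+p_{k+1})^2+\mathcal O\big(\sqrt{\mu^{(k)}}\big)\gtrsim q^k .
$$
Thus
$$
N_{22}=\frac{2\mu^{(k)}}{\mu^{(k)}+\varsigma^2}\lesssim\mu^{(k)}q^{-2k}.
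$$

Let $v$ be the spectral projector for the largest eigenvalue of the matrix block of $y$. Then $v\to E_{11}$. Moreover, $v$ is a unit eigenvector of $\mu^{(k)}\mathcal P(s)^{-1}=\mathcal P(y)/\mu^{(k)}$, with an eigenvalue tending to infinity. Hence
$$
N_{11}\ge(1-o(1))\langle J,v\rangle^2=1-o(1).
$$
It follows that $\operatorname{Cond}(N)\ge N_{11}/N_{22}\gtrsim q^{2k}/\mu^{(k)}$. Since $q^2=\sigma^{1-\gamma}$, we have $q^{2k}/\mu^{(k)}\asymp(\mu^{(k)})^{-\gamma}$, which proves (ii). ∎
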